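# Minimax Rates for Nonparametric Estimation of Ordinary Differential Equations from Arbitrary Observation Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solutions of $\dot u=f(u)$ in $\mathbb R^d$ are started from $m$ known states and measured with noise at times $t_1,\dots,t_k$. The task is to estimate the $\beta$-Hölder function $f$. For this stubble model, Schötz and Siebel proved a lower bound that is sharp for boundedly many equidistant times, and they left irregular times open. We prove a lower bound for every set of times, with constants that depend neither on the times nor on their number. For gridded initial conditions, a short time horizon and $\beta>d/2+1$, we show that it is the minimax rate in the interior of the domain, with no logarithmic gap. This holds pointwise and, for $d\ge2$, in sup-norm. A second lower bound shows that the characterization fails for $\beta<d/2$.

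## 1 Introduction

**Motivation.** An experimenter who wants to learn a dynamical system usually decides when to measure it. Equally spaced measurements miss every oscillation whose period is the time step. Irregular measurements can remove this ambiguity, but noise limits the benefit. We determine how the best possible accuracy depends on the measurement times.

**Model.** Let $U(f,x,\cdot)$ solve $\dot u=f(u)$, $u(0)=x$. The data are the $n=mk$ vectors
$$Y_{j,i}=U(f,x_j,t_i)+\varepsilon_{j,i},\qquad j\le m,\quad i\le k.\tag{1}$$
The initial conditions $x_j$ are spread over $[0,1]^d$, and $0<t_1\le\dots\le t_k=T$. This is the *stubble model* of [Sch26, SS24], with the same times on every trajectory.

**Inverse Problems.** Linearizing (1) at a constant $f$ gives convolutions with the indicators of the intervals $[0,t_i]$. Recovering a function from such convolutions is called multichannel boxcar deconvolution. Its connection to Diophantine approximation was developed in [CW94, JR04, DP06, PS11], and our function $V$ below is a relative of the variance sums in the last three papers. These works treat a known linear operator. In (1), the curves along which $f$ is averaged are themselves unknown.

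**Related Work.** A critical sampling period for exact identification of nonlinear systems is derived in [Zen+22], and identifiability bounds are given in [PB26]. Henneuse [Hen25] proves minimax rates in a related model with many trajectories, where the temporal resolution enters as a bias term.

**Known Bounds in the Stubble Model.** For bounded $k$ and $t_i=i\Delta$, Schötz and Siebel [SS24, Corollary 3.11] bound the pointwise squared risk from below by a multiple of
$$\Delta^{2\beta}+(n\Delta^2)^{-\frac{2\beta}{2\beta+d}}.\tag{2}$$
Schötz [Sch26] attains this rate for integer $\beta$. For other times, [SS24, Theorem 3.4] gives only $(nT^2)^{-2\beta/(2\beta+d)}$. Two incommensurable times identify $f$ from exact flow maps [SS24, Proposition 3.8]. Remark 3.9 there leaves open whether irregular times lead to a different rate.

**Contributions.** Define
$$S(\omega)=\sum_{i=1}^k\frac{4\sin^2(\omega t_i/2)}{\omega^2},\qquad V(N)=\sum_{l=1}^N\ \max_{\omega\in[l-1,l]}\frac1{S(\omega)},\tag{3}$$
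and let $N_{\rm pt}$ be the least $N\in\mathbb N$ with $N^{2\beta+d-1}V(N)\ge m$.

**For arbitrary times:** The pointwise squared risk is at least of order $N_{\rm pt}^{-2\beta}$, for all $\beta\ge1$ and all $d$ (Theorem 3.3). For $\beta>d/2+1$, we construct an estimator that matches this bound (Theorem 3.7). Under the conditions of Corollary 3.9,
$$\inf_{\hat f}\sup_f\mathbf E_f|\hat f(x_0)-f(x_0)|^2\asymp N_{\rm pt}^{-2\beta},$$
uniformly in $k$ and in the times.

**For equidistant times:** If $k$ may grow, the rate is
$$\Delta^{2\beta}+(nT^2)^{-\frac{2\beta}{2\beta+d}}+n^{-\frac{2\beta}{2\beta+d+2}}.$$
For bounded $k$ this reduces to (2). For growing $k$, the third term can exceed both bounds of [SS24] by a power of $n$.

**For irregular times:** The rate does differ from (2). For two fixed times whose ratio has irrationality exponent $\mu$, the best polynomial exponent of the squared risk is $2\beta/(2\beta+d-1+2\mu)$. Corollary 3.10 gives the exponent for every fixed set of times. It also gives the exact rate for two shrinking times with a badly approximable ratio.

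**Overview.** Section 2 fixes the setting. Section 3 states the results and sketches the arguments. Appendix A contains analytical lemmas, and Appendix B states the general tools we cite. The lower bounds, the upper bound and the explicit rates are proved in Appendices C, D and E.

## 2 General Model

### 2.1 Model Definition

**Notation 2.1.**

(i) We write $|\cdot|$ for the Euclidean or operator norm and $B(z,r)$ for the closed ball. The coordinates of $x$ are $x^{(\nu)}$, and the unit vectors are $e_\nu$.

(ii) The distance from $s\in\mathbb R$ to $\mathbb Z$ is $\|s\|_{\mathbb Z}$.

(iii) Constants $c,C>0$ may change between occurrences. They depend only on $d$, the class $\mathcal F$, the margin $\delta$ and the constants in the assumptions below, unless stated otherwise. The same holds for the constants in $\asymp$.

Let $\beta\ge1$, and let $\ell$ be the largest integer strictly below $\beta$. Fix $L_0,\dots,L_\ell,L_\beta>0$. As in [SS24], the class $\mathcal F$ consists of all $f:\mathbb R^d\to\mathbb R^d$ whose components satisfy
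$$|D^qf^{(\nu)}(x)|\le L_q\quad(0\le q\le\ell),\qquad |D^\ell f^{(\nu)}(x)-D^\ell f^{(\nu)}(y)|\le L_\beta|x-y|^{\beta-\ell}.$$
The corresponding Hölder norm is $\|\cdot\|_{C^\beta}$. We observe (1) with unknown $f\in\mathcal F$ and independent centered errors of common law $P^\varepsilon$.

**Assumption 2.2.**

- **Noise:** $\mathrm{KL}(y+P^\varepsilon,y'+P^\varepsilon)\le C_{\rm noise}|y-y'|^2$ for all $y,y'\in\mathbb R^d$.
- **SubGaussian:** $\mathbf E\exp(\xi^\top\varepsilon_{1,1})\le\exp(\sigma^2|\xi|^2/2)$ for all $\xi\in\mathbb R^d$.

Nondegenerate Gaussian errors satisfy both conditions.

### 2.2 Target: Estimation of the Model Function

Fix $\delta\in(0,1/2)$ and let $\mathcal X=[\delta,1-\delta]^d$. We study
$$\mathcal R_{\rm pt}(x_0)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbf E_f|\hat f(x_0)-f(x_0)|^2,\qquad
\mathcal R_{\sup}=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbf E_f\sup_{x\in\mathcal X}|\hat f(x)-f(x)|^2,$$
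where $\hat f$ is any estimator based on (1).

## 3 Stubble Model

### 3.1 Model

**Assumption 3.1.**

- **Cover:** All $x_j$ lie in $[0,1]^d$. Each ball of radius $r$ centered in this cube contains at most $\max(1,C_{\rm cvr}mr^d)$ of them.
- **Grid:** $\{x_1,\dots,x_m\}=\{0,1/K,\dots,1\}^d$ with $m=(K+1)^d$.

Grid implies Cover. Put $b_i(\omega)=\int_0^{t_i}e^{\mathrm i\omega s}\,ds$. Then $S=\sum_i|b_i|^2$, and in particular $S(0)=\sum_it_i^2$. We allow $V(N)=\infty$ in (3) and define
$$N_{\rm pt}=\min\{N\in\mathbb N:N^{2\beta+d-1}V(N)\ge m\},$$
$$N_{\sup}=\min\{N\in\mathbb N:N^{2\beta+d-1}V(N)\log(eN)\ge m\}.$$

**Remark 3.2.**

(i) **Interpretation.** The value $S(\omega)$ measures how visible an oscillation of frequency $\omega$ along a trajectory is. The sum $V(N)$ collects the noise amplification over frequencies up to $N$.

(ii) **Elementary Bound.** Since $S(\omega)\le\min(S(0),4k/\omega^2)$,
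$$V(N)\ge\max\Big(\frac N{S(0)},\frac{N^3}{12k}\Big).\tag{4}$$

### 3.2 Lower Bound – Probabilistic

**Theorem 3.3.** Assume Noise, Cover and $\sum_it_i^2\le m^{2\beta/d}$. Then
$$\mathcal R_{\rm pt}(x_0)\ge cN_{\rm pt}^{-2\beta}\qquad\text{for all }x_0\in[0,1]^d.$$
If $d\ge2$, then also $\mathcal R_{\sup}\ge cN_{\sup}^{-2\beta}$.

**Remark 3.4.**

(i) **Relation Assumption.** The condition on $\sum_it_i^2$ follows from the requirement $m^{2\beta/d}\ge CkT^2$ in [SS24, Theorem 3.4].

(ii) **Resonance.** For $t_i=i\Delta$ we have $S(2\pi/\Delta)=0$, so $N_{\rm pt}\le\lceil2\pi/\Delta\rceil$. Together with (4), this yields both terms of (2).

*Proof sketch.* We modulate the speed of a constant flow inside a tube of width $1/N$. A modulation that is periodic with the time step appears in [SS24, Theorem 3.6]. We superpose the least visible frequency from each interval $[l-1,l]$, with weights proportional to $1/S$. The proof is in Appendix C.1.

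### 3.3 Lower Bound – Deterministic

A grid of initial conditions can hide a perturbation completely, even when the times are incommensurable.

**Theorem 3.5.** Assume Grid, $d\ge3$ and $0<t_1<\dots<t_k\le1$. There is a constant $C$, which may depend on the times, with the following property. Suppose that $1\le N\le K/C$ and that
$$S(\omega)\le(N/K)^{2\beta}\quad\text{for some }\omega\in[0,N].$$
Then for each $x_0$ there are $f_0,f_1\in\mathcal F$ with
$$U(f_0,x_j,t_i)=U(f_1,x_j,t_i)\ \text{ for all }j,i,\qquad C|f_0(x_0)-f_1(x_0)|\ge N^{-\beta}.$$
Consequently, $4C^2\mathcal R_{\rm pt}(x_0)\ge N^{-2\beta}$ for every noise law.

**Remark 3.6.** **High Dimensions.** For any fixed times and large $K$, we may take $\omega=N=(4kK^{2\beta})^{1/(2\beta+2)}$. The resulting bound has order $n^{-2\beta^2/(d(\beta+1))}$. It exceeds $n^{-2\beta/(2\beta+d+2)}$ when $d>2\beta(\beta+1)$.

*Proof sketch.* We tilt the flow so that the position of a state relative to the grid records the elapsed time. A small correction at the scale of the grid then cancels the displacement at each $t_i$. The proof is in Appendix C.2.

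### 3.4 Upper Bound

**Theorem 3.7.** Assume Grid, SubGaussian and $\beta>d/2+1$. There is $T_0>0$, depending only on $d$, $\mathcal F$ and $\delta$, with the following property. If $T\le T_0$ and $\sum_it_i^2\le m^{2\beta/d-1}$, then
$$\mathcal R_{\rm pt}(x_0)\le CN_{\rm pt}^{-2\beta}\quad\text{for all }x_0\in\mathcal X,\qquad\mathcal R_{\sup}\le CN_{\sup}^{-2\beta}.$$

**Remark 3.8.**

(i) **Relation Assumption.** The condition on $\sum_it_i^2$ holds whenever $kT^2\le1$. For bounded $k$, it holds for all large $m$.

(ii) **Generality.** No arithmetic condition is placed on the times, and $f$ may have equilibria.

*Proof sketch.* Let $\phi$ and $\psi$ be the flows of two candidates $f$ and $g$. The curve $Z(s)=\phi_{-s}\psi_sy$, familiar from the Alekseev–Gröbner formula, has $Z'(0)=g(y)-f(y)$. Its increment over a lag $t_i$ is exactly a bounded matrix times $\psi_{t_i}-\phi_{t_i}$. A one-dimensional deconvolution therefore gives a linear test between $f$ and $g$ with no linearization error. This exactness matters because $V$ can grow arbitrarily fast. We combine the tests in a tournament of the type studied by Birgé [Bir06] and control them by chaining. The proof is in Appendix D.

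### 3.5 Combined Bounds

Theorems 3.3 and 3.7 together give the main result.

**Corollary 3.9.** Assume Noise and the conditions of Theorem 3.7. Then
$$\mathcal R_{\rm pt}(x_0)\asymp N_{\rm pt}^{-2\beta}\quad(x_0\in\mathcal X),\qquad\text{and, if }d\ge2,\quad\mathcal R_{\sup}\asymp N_{\sup}^{-2\beta}.$$
The constants do not depend on $m$, $k$ or $t_1,\dots,t_k$.

The next statement evaluates the rate. Its expressions are lower bounds under the conditions of Theorem 3.3. Under the conditions of Corollary 3.9, $N_{\rm pt}^{-2\beta}$ may be replaced by $\mathcal R_{\rm pt}(x_0)$. Put $\rho_q=\max_i\|qt_i/T\|_{\mathbb Z}$.

**Corollary 3.10.** Let $T\le1$ and $nT^2\ge1$.

(i) For all times, $N_{\rm pt}^{-2\beta}\ge c\,n^{-\frac{2\beta}{2\beta+d+2}}$.

(ii) If $t_i=i\Delta$, then, uniformly in $k$,
$$N_{\rm pt}^{-2\beta}\asymp\Delta^{2\beta}+(nT^2)^{-\frac{2\beta}{2\beta+d}}+n^{-\frac{2\beta}{2\beta+d+2}}.$$

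(iii) If $k=2$ and $\rho_q\ge c_0/q$ for all $q\in\mathbb N$, then, with constants depending also on $c_0>0$,
$$N_{\rm pt}^{-2\beta}\asymp(nT^2)^{-\frac{2\beta}{2\beta+d}}+\Big(\frac{\log(2+nT^{2\beta+d+2})}n\Big)^{\frac{2\beta}{2\beta+d+2}}+\Big(\frac{T^2}n\Big)^{\frac{2\beta}{2\beta+d+3}}.$$

(iv) Fix the times, and let $\tau=\sup\{s:\rho_q<q^{-s}\text{ for infinitely many }q\}\le\infty$. As $m\to\infty$ through the grid sizes,
$$\liminf\frac{-\log N_{\rm pt}^{-2\beta}}{\log n}=\frac{2\beta}{2\beta+d+1+\max(1,2\tau)}.$$

**Remark 3.11.**

(i) **Irregular Time Steps.** Take $k=2$ and fix $T\le T_0$. If $t_1/T$ is rational, the risk does not tend to zero. If it is a Liouville number, the risk tends to zero but admits no polynomial bound. If it is badly approximable, the risk has order $n^{-2\beta/(2\beta+d+3)}$. In the setting of Corollary 3.9, this answers the question in [SS24, Remark 3.9].

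(ii) **Smoothness.** Theorem 3.7 is false for $1\le\beta<d/2$, as we show in Appendix E. The range $d/2\le\beta\le d/2+1$ remains open.

(iii) **Scope.** We do not determine the exact rate at the boundary of the cube or in $L^p$-loss. The estimator uses the parameters of $\mathcal F$ and is not designed to be computationally efficient.

## A Analytical Results

The first lemma will show that slow trajectories are no harder to handle than fast ones.

**Lemma A.1 (Monotonicity).** For integers $1\le N\le J$, we have $V(N)/N\le8V(J)/J$.

*Proof.* For $\omega>0$, the number $\omega\sqrt{S(\omega)}$ is the Euclidean norm of $(e^{\mathrm i\omega t_i}-1)_i$. It is therefore subadditive in $\omega$. Hence each set $E_y=\{\omega>0:S(\omega)<1/y\}$ is closed under addition.

Let $n_y(N)$ count the intervals $(l-1,l]$, $l\le N$, that meet $E_y$. Then $V(N)=\int_0^\infty n_y(N)\,dy$. Suppose $n_y(N)\ge1$. By taking a multiple of an element of $E_y\cap(0,N]$, we find $\omega^*\in E_y\cap(2N,3N]$. The sets
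$$j\omega^*+(E_y\cap(0,N]),\qquad j\in\mathbb Z,\quad0\le j\le\frac{J-N}{3N},$$
lie in $E_y\cap(0,J]$, and there are at least $J/(4N)$ of them. Each meets at least $n_y(N)/2$ of the unit intervals, and no unit interval meets two of them. Thus $n_y(J)\ge Jn_y(N)/(8N)$. Integrate over $y$. ∎

**Lemma A.2 (Time change).** Let $\mathbf v\in\mathbb R^d$ have coordinates of absolute value at most $L_0/2$. If $h:\mathbb R^d\to\mathbb R$ has sufficiently small $C^\beta$-norm, then $f=\mathbf v/(1+h)$ belongs to $\mathcal F$, and
$$|f(x)-\mathbf v|\ge\tfrac23|\mathbf v||h(x)|,\qquad|U(f,x,t)-x-t\mathbf v|\le2|\mathbf v|\Big|\int_0^th(x+s\mathbf v)\,ds\Big|.$$

*Proof.* We may assume $|h|\le1/2$. Since $C^\beta$ is a Banach algebra, the geometric series gives $\|(1+h)^{-1}-1\|_{C^\beta}\le C\|h\|_{C^\beta}$. So $f\in\mathcal F$, and the first inequality is immediate.

The solution is $x+\vartheta(t)\mathbf v$, where $\vartheta$ is the inverse of
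$$\Theta(t)=t+\int_0^th(x+s\mathbf v)\,ds.$$
As $\Theta'\ge1/2$, we have $|\vartheta(t)-t|\le2|t-\Theta(t)|$. ∎

Fix an even real Schwartz function $\varphi$ whose Fourier transform takes values in $[0,1]$, equals $1$ near $0$ and vanishes outside $[-1,1]$. Put $\varphi_N(s)=N\varphi(Ns)$. Then $\int\varphi_Np=p(0)$ for every polynomial $p$.

**Lemma A.3 (Deconvolution on a bounded interval).** Let $4T\le\Lambda\le1$ and $V(N)<\infty$. There are $a_1,\dots,a_k\in L^2[-\Lambda,\Lambda]$ with $\sum_i\|a_i\|_2^2\le CV(N)$ such that every continuous $p$ on $[-2\Lambda,2\Lambda]$ satisfies
$$\Big|\int_{-2\Lambda}^{2\Lambda}\varphi_Np-\sum_i\int_{-\Lambda}^\Lambda a_i(s)\int_s^{s+t_i}p(u)\,du\,ds\Big|\le CN^{-\beta-1}\|p\|_\infty.$$
Here $C$ depends only on $\Lambda$ and $\beta$.

*Proof.* Put
$$G(s)=\int_0^sp,\qquad\nabla_iG(s)=G(s+t_i)-G(s),\qquad E_i=\|\nabla_iG\|_{L^2[-\Lambda,\Lambda]}.$$

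(a) **Choice of a period.** Let $i_0$ minimize $E_i/t_i$, and let $P\in[\Lambda/4,\Lambda/2]$ be an integer multiple of $t_{i_0}$. Telescoping gives, for every $i$,
$$\|G(\cdot\pm P)-G\|_{L^2[-P,0]}\le\frac P{t_{i_0}}E_{i_0}\le\frac P{t_i}E_i.\tag{5}$$

(b) **Periodization.** Fix a smooth $\chi_0$ supported in $[-3/4,3/4]$ with $\sum_{l\in\mathbb Z}\chi_0(\cdot+l)=1$. Set $\chi=\chi_0(\cdot/P)$ and $\tilde G=\sum_l(\chi G)(\cdot+lP)$. The derivative $\tilde p=\tilde G'$ is $P$-periodic, equals $p$ on $[-P/4,P/4]$, and satisfies $\|\tilde p\|_\infty\le C\|p\|_\infty$.

For $s\in[-P,0]$ we have $\sum_{l=-1}^1\nabla_i\chi(s+lP)=0$. Therefore
$$\nabla_i\tilde G(s)=\sum_{l=-1}^1\Big(\chi(s+t_i+lP)\,\nabla_iG(s+lP)+\nabla_i\chi(s+lP)\,\big[G(s+lP)-G(s)\big]\Big).$$
Since $|\nabla_i\chi|\le Ct_i/P$, inequality (5) yields $\|\nabla_i\tilde G\|_{L^2[-P,0]}\le CE_i$.

(c) **Fourier series.** Let $c_q$ be the Fourier coefficient of $\tilde p$ at $\omega_q=2\pi q/P$. That of $\nabla_i\tilde G$ is $c_qb_i(\omega_q)$. By Parseval's identity and (b),
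$$\sum_q|c_q|^2S(\omega_q)\le C\sum_iE_i^2.$$
The $\omega_q$ are more than $1$ apart, so $\sum_{|\omega_q|\le N}1/S(\omega_q)\le2V(N)$. Also $|\int\varphi_N\tilde p|\le\sum_{|\omega_q|\le N}|c_q|$. We apply Cauchy–Schwarz and use the rapid decay of $\varphi_N$ outside $[-P/4,P/4]$ to obtain
$$\Big|\int_{-2\Lambda}^{2\Lambda}\varphi_Np\Big|\le C\Big(V(N)\sum_iE_i^2\Big)^{1/2}+CN^{-\beta-1}\|p\|_\infty.\tag{6}$$

(d) **Duality.** This is the usual duality step of optimal recovery, cf. [Don94]. Regard $p\mapsto\int_{-2\Lambda}^{2\Lambda}\varphi_Np$ as a functional on the subspace
$$\{((\nabla_iG)_i,p)\}\subset L^2[-\Lambda,\Lambda]^k\times C[-2\Lambda,2\Lambda].$$
By Hahn–Banach, it extends to the product with the bound (6). The restriction of the extension to the first factor is represented by the required $(a_i)_i$. ∎

## B Bounds in General

We use three standard results.

**Lemma B.1** ([Tsy09, Section 2.2, Theorem 2.2, Corollary 2.6]). Let $f_0,\dots,f_M$ have pairwise distance at least $2s$ in a pseudometric. Suppose that all $\mathrm{KL}(\mathbf P_{f_j},\mathbf P_{f_0})$ are at most $1/2$ if $M=1$, or at most $\frac13\log M$ if $M\ge2$. Then every estimator has, under some $f_j$, error at least $s$ with probability at least $1/4$.

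**Lemma B.2** (Kolmogorov–Tikhomirov, see [VW96, Theorem 2.7.1]). In the sup-norm on a ball of radius at most $1$, the class $\mathcal F$ can be covered by $\exp(C\eta^{-d/\beta})$ sets of diameter $\eta$.

**Lemma B.3** (Dudley's inequality, see [Ver18, Theorem 8.1.6]). Let $(X_\theta)$ be a finite family of random variables with sub-Gaussian increments for a pseudometric of diameter $D$ and covering numbers $\mathcal N(u)$. For $y>0$, with probability at least $1-2e^{-y^2}$,
$$\max_{\theta,\theta'}|X_\theta-X_{\theta'}|\le C\Big(\int_0^D\sqrt{\log\mathcal N(u)}\,du+Dy\Big).$$

## C Proofs of the Lower Bounds

Throughout this appendix, $v=L_0/2$ and $\epsilon>0$ is a small constant. We use the following elementary fact. If $N\ge1$ and $\|D^qh\|_\infty\le N^{q-\beta}$ for $0\le q\le\ell+1$, then $\|h\|_{C^\beta}\le C$.

### C.1 Proof of Theorem 3.3

Let $N\in\{N_{\rm pt},N_{\sup}\}$. Minimality and (4) give $(N-1)^{2\beta+d}\le mS(0)\le m^{(2\beta+d)/d}$. Hence $N\le2m^{1/d}$.

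(a) **Construction.** Let $\omega_l$ minimize $S$ on $[l-1,l]$. If $V(N)<\infty$, put $\pi_l=1/(V(N)S(\omega_l))$ for $l\le N$. Otherwise, let $(\pi_l)$ be the unit mass at an index $l\le N$ with $S(\omega_l)=0$. In both cases,
$$\sum_l\pi_l=1,\qquad\sum_l\pi_l^2S(\omega_l)=\frac1{V(N)}.$$
Let $\zeta$ be smooth and supported in $(-1/2,1/2)$, with $0\le\zeta\le\zeta(0)=1$. For $z\in[0,1]^d$, write $y(x)=(x^{(1)}-z^{(1)})/v$ and define
$$h_z(x)=\epsilon N^{-\beta}\Big(\sum_{l=1}^N\pi_l\cos(\omega_ly(x))\Big)\prod_{\nu=2}^d\zeta\big(N(x^{(\nu)}-z^{(\nu)})\big).$$
Then $\|h_z\|_{C^\beta}\le C\epsilon$ and $h_z(z)=\epsilon N^{-\beta}$. By Lemma A.2, the functions $f_0=ve_1$ and $f_z=ve_1/(1+h_z)$ belong to $\mathcal F$, and $|f_z(z)-f_0(z)|\ge c\epsilon N^{-\beta}$.

(b) **Kullback–Leibler divergence.** Put $P_i(y)=\sum_l\pi_lb_i(\omega_l)e^{\mathrm i\omega_ly}$. Lemma A.2 gives
$$|U(f_z,x_j,t_i)-U(f_0,x_j,t_i)|\le C\epsilon N^{-\beta}|P_i(y(x_j))|.$$
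The left side vanishes unless $x_j$ lies in the box
$$\mathcal B=[0,1]\times\prod_{\nu\ge2}\Big[z^{(\nu)}-\frac1{2N},z^{(\nu)}+\frac1{2N}\Big].$$
This box consists of $N$ cubes of side $1/N$. By Cover and $N\le2m^{1/d}$, each cube contains at most $CmN^{-d}$ initial conditions. On any interval $I$,
$$\sup_I|P_i|^2\le2|I|^{-1}\int_I|P_i|^2+2|I|\int_I|P_i'|^2.$$
Summing over the cubes gives
$$\sum_{j:x_j\in\mathcal B}|P_i(y(x_j))|^2\le CmN^{1-d}\int_{-1/v}^{1/v}\big(|P_i|^2+N^{-2}|P_i'|^2\big).$$

We have $|\omega_l-\omega_{l'}|\ge|l-l'|-1$. Majorizing the indicator of $[-1/v,1/v]$ by a Gaussian shows that, for all complex $c_l$,
$$\int_{-1/v}^{1/v}\Big|\sum_lc_le^{\mathrm i\omega_ly}\Big|^2dy\le C\sum_{l,l'}|c_l||c_{l'}|e^{-(\omega_l-\omega_{l'})^2/2}\le C\sum_l|c_l|^2.$$
Apply this to $P_i$ and $P_i'$, use $\omega_l\le N$, and sum over $i$. By Noise,
$$\mathrm{KL}(\mathbf P_{f_z},\mathbf P_{f_0})\le C\epsilon^2mN^{1-d-2\beta}\sum_l\pi_l^2S(\omega_l)=\frac{C\epsilon^2m}{N^{2\beta+d-1}V(N)}.\tag{7}$$

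(c) **Error at a point.** For $N=N_{\rm pt}$, the bound (7) is at most $C\epsilon^2$. Apply Lemma B.1 to $f_0$ and $f_{x_0}$.

(d) **Error in sup-norm.** For $N=N_{\sup}$, the bound (7) is at most $C\epsilon^2\log(eN)$. Take $M=\lfloor(1-2\delta)N\rfloor+1$ points $z\in\mathcal X$ whose second coordinates are spaced by $1/N$. The functions $h_z$ have disjoint supports. So $f_0$ and the $f_z$ are pairwise $c\epsilon N^{-\beta}$-separated in the sup-norm on $\mathcal X$. If $M\ge2$, then $\log(eN)\le C\log M$. If $M=1$, then $\log(eN)\le C$. In both cases Lemma B.1 applies for small $\epsilon$. ∎

### C.2 Proof of Theorem 3.5

Set $t_0=0$ and $b_0=0$. Let $\zeta_i$ be smooth, $1$-periodic and supported in $(t_{i-1},t_i)+\mathbb Z$, with integral $1$ over a period. With $y(x)=(x^{(1)}-x_0^{(1)})/v$, define
$$\mathbf v=ve_1+\frac1Ke_2+\frac\omega{2\pi K}e_3,\qquad\Phi(s)=\sum_i\big(b_i(\omega)-b_{i-1}(\omega)\big)\zeta_i(s),$$
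$$h(x)=\epsilon N^{-\beta}\operatorname{Re}\Big[e^{\mathrm i\omega y(x)}\Big(1-e^{-2\pi\mathrm iKx^{(3)}}\Phi(Kx^{(2)})\Big)\Big].$$

The derivatives of $\Phi$ up to order $\ell+1$ are bounded by $C\sqrt{S(\omega)}\le C(N/K)^\beta$. So the $q$-th derivatives of the two summands of $h$ are bounded by $C\epsilon N^{q-\beta}$ and $C\epsilon K^{q-\beta}$. Thus $\|h\|_{C^\beta}\le C\epsilon$. If $N/K$ is small enough, the coordinates of $\mathbf v$ lie in $[0,v]$ and $h(x_0)\ge\epsilon N^{-\beta}/2$.

Since $Kx_j\in\mathbb Z^d$,
$$h(x_j+s\mathbf v)=\epsilon N^{-\beta}\operatorname{Re}\big[e^{\mathrm i\omega y(x_j)}\big(e^{\mathrm i\omega s}-\Phi(s)\big)\big].$$
As $\int_0^{t_i}\Phi=b_i(\omega)$, the integral of this expression over $[0,t_i]$ is zero. Lemma A.2 gives the claims for $f_0=\mathbf v$ and $f_1=\mathbf v/(1+h)$. The two observation laws coincide, so $\mathcal R_{\rm pt}(x_0)\ge|f_0(x_0)-f_1(x_0)|^2/4$. ∎

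## D Proof of the Upper Bound

### D.1 Reduction to a Deviation Bound

Let $L\ge1$ bound the sup-norm and the Lipschitz constant of every $f\in\mathcal F$. Set
$$\alpha=\frac d{2\beta},\quad\gamma=\frac{\beta-1-d/2}2,\quad\kappa=\frac{2\beta}\delta,\quad R=\min\Big(\frac\delta4,\frac\gamma{2\kappa}\Big),\quad\Lambda=\frac R{8L},\quad T_0=\frac\Lambda4.$$

**Proposition D.1.** Assume the conditions of Theorem 3.7. Let $J\in\mathbb N$ and $\lambda\ge1$ satisfy
$$\lambda J^{2\beta+d-1}V(J)\le m.\tag{8}$$
For each $x_0\in\mathcal X$ there is an estimator such that, for all $M\ge C$,
$$\sup_{f\in\mathcal F}\mathbf P_f\big(|\hat f(x_0)-f(x_0)|>MJ^{-\beta}\big)\le e^{-c\lambda M^2}.$$

*Proof of Theorem 3.7.* If $N_{\rm pt}$ or $N_{\sup}$ equals $1$, the zero estimator proves the corresponding claim. Otherwise, the pointwise claim follows by taking $J=N_{\rm pt}-1$ and $\lambda=1$ and integrating the tail.

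For the sup-norm, take $J=N_{\sup}-1$ and $\lambda=\log(eJ)$. Estimate $f$ on a $J^{-\beta}$-net of $\mathcal X$ with at most $CJ^{\beta d}$ points, and extend by nearest neighbors. The uniform error exceeds $(M+L)J^{-\beta}$ with probability at most $CJ^{\beta d}e^{-c\lambda M^2}$. For large $M$ this is at most $Ce^{-cM^2/2}$, and we integrate again. ∎

The rest of this appendix proves Proposition D.1. We may assume that $J$ exceeds any given constant, since otherwise the zero estimator works. By (4) and (8), $J\le m^{1/d}$ and $V(J)<\infty$.

### D.2 A Linear Statistic for Two Model Functions

For $f,g\in\mathcal F$, write $\phi_s=U(f,\cdot,s)$, $\psi_s=U(g,\cdot,s)$ and $h=g-f$. The variational equations and Grönwall's inequality give, for $|s|\le2\Lambda$, the standard bounds
$$\|\phi_s-\mathrm{id}\|_{C^\beta}\le C|s|,\qquad|\psi_sy-y-sg(y)|\le2Ls^2|g(y)|\le\tfrac12|s||g(y)|.\tag{9}$$

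Let $\mathcal K$ be smooth and supported in $B(0,1)$, with integral $1$ and vanishing moments of orders $1,\dots,\ell$. Put $\mathcal K_r=r^{-d}\mathcal K(\cdot/r)$. For $z\in\mathbb R^d$, $0<r\le R/4$ and an integer $1\le N\le J$, take the weights $a_i$ of Lemma A.3. They depend only on $N$ and the times. Define the matrices
$$F_i(s,x)=\mathcal K_r(\psi_{-s}x-z)\,\det D\psi_{-s}(x)\int_0^1D\phi_{-s-t_i}\big((1-u)\phi_{t_i}x+u\psi_{t_i}x\big)\,du,$$
$$W_i(x)=\int_{-\Lambda}^\Lambda a_i(s)F_i(s,x)\,ds.$$

**Lemma D.2 (Bias).** There is a constant $C_1$ such that, whenever $N\ge1+|g(z)|/r$,
$$\Big|\sum_i\int W_i(x)(\psi_{t_i}x-\phi_{t_i}x)\,dx-h(z)\Big|\le C_1\Big(r^\beta+\frac1N\sup_{B(z,2r)}|h|\Big).$$

*Proof.* (a) **An exact identity.** Put $Z_y(s)=\phi_{-s}\psi_sy$. Since $D\phi_{-s}(x)f(x)=f(\phi_{-s}x)$,
$$Z_y'(s)=D\phi_{-s}(\psi_sy)\,h(\psi_sy).$$
Let $x=\psi_sy$. The $u$-integral in $F_i$, applied to $\psi_{t_i}x-\phi_{t_i}x$, equals
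$$\phi_{-s-t_i}\psi_{t_i}x-\phi_{-s}x=Z_y(s+t_i)-Z_y(s).$$
After the substitution $x=\psi_sy$, the sum in the lemma therefore equals
$$\int\mathcal K_r(y-z)\sum_i\int_{-\Lambda}^\Lambda a_i(s)\int_s^{s+t_i}Z_y'(u)\,du\,ds\,dy.\tag{10}$$

(b) **Polynomial approximation.** Fix $y\in B(z,r)$ and put $H=r^\beta+\sup_{B(z,2r)}|h|$. Let $P$ be the Taylor polynomial of $h$ at $y$ of degree $\ell$. Then $|h(x)-P(x)|\le C|x-y|^\beta$ everywhere, so $|P|\le CH$ on $B(y,r)$. By equivalence of norms on polynomials of degree $\ell$,
$$|P(x)|+r|DP(x)|\le CH(1+|x-y|/r)^\ell.$$

We have $|g(y)|\le CNr$. For $|s|\le2\Lambda$ and $u=N|s|$, the bounds (9) give
$$|\psi_sy-y|\le Cru,\qquad|\psi_sy-y-sg(y)|\le\frac{Cru^2}N,\qquad|D\phi_{-s}-I|\le\frac{Cu}N.$$
It follows that
$$|Z_y'(s)|\le CH(1+u)^\beta\le CHN^\beta,$$
$$|Z_y'(s)-P(y+sg(y))|\le C(r^\beta+H/N)(1+u)^{\beta+2}.$$

(c) **Conclusion.** We have $\int_{\mathbb R}\varphi_N(s)P(y+sg(y))\,ds=h(y)$. The part of this integral with $|s|>2\Lambda$ is $O(H/N)$, because $\varphi$ is a Schwartz function. By (b),
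$$\int_{-2\Lambda}^{2\Lambda}\varphi_NZ_y'=h(y)+O(r^\beta+H/N).$$
Apply Lemma A.3 to each coordinate of $Z_y'$. The inner sum in (10) differs from the last integral by at most $CN^{-\beta-1}\cdot HN^\beta=CH/N$. Finally, $\int\mathcal K_r(y-z)h(y)\,dy=h(z)+O(r^\beta)$. ∎

We now fix
$$A=\max(1,4\cdot3^\gamma e^\kappa C_1),\qquad r=\frac{4AL}J.$$
As $J$ is large, $r\le R/4$ and $K\ge\ell$. For a triple $\theta=(f,g,z)$ with $|z-x_0|\le\delta/2$, we use
$$N=N(\theta)=\lceil A(1+|g(z)|/r)\rceil\le J.$$
The functions $W_i$ are then supported in $B(z,r+L\Lambda)\subset[0,1]^d$.

To pass from integrals to data, we interpolate. On each grid cell, let $\mathcal I$ be tensor Lagrange interpolation of degree $\ell$ on a block of $(\ell+1)^d$ neighboring grid points that surrounds the cell. Scaling and Taylor's theorem give
$$\|\mathcal Iy\|_{L^2([0,1]^d)}^2\le\frac Cm\sum_j|y_j|^2,\qquad\|\mathcal I(G(x_j))_j-G\|_\infty\le Cm^{-\beta/d}\|G\|_{C^\beta}.\tag{11}$$
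For an array $y=(y_{j,i})\in(\mathbb R^d)^{mk}$, define
$$\mathcal L_\theta y=\sum_i\int W_i(x)\,(\mathcal Iy_{\cdot,i})(x)\,dx\in\mathbb R^d.$$
Arrays carry the Euclidean norm, and $\|\mathcal L_\theta\|$ is the operator norm. Write $\mathbf u(f)=(U(f,x_j,t_i))_{j,i}$.

**Lemma D.3 (Variance and continuity).**

(i) $\|\mathcal L_\theta\|\le Cr^\beta/\sqrt\lambda$.

(ii) $\big|\mathcal L_\theta(\mathbf u(g)-\mathbf u(f))-h(z)\big|\le Cr^\beta+(C_1/A)\sup_{B(z,2r)}|h|$.

(iii) Let $\tilde\theta=(\tilde f,\tilde g,\tilde z)$ be a second triple with $N(\tilde\theta)=N(\theta)$ and $z,\tilde z\in B(z_0,r)$ for some $z_0$. Put $\eta=\sup_{B(z_0,R)}(|f-\tilde f|+|g-\tilde g|)$. Then
$$\|\mathcal L_\theta-\mathcal L_{\tilde\theta}\|\le\frac{Cr^\beta}{\sqrt\lambda}\Big(\frac{|z-\tilde z|}r+\frac\eta r+\eta^{1-1/\beta}\Big).$$

*Proof.* (a) **Support.** Each $F_i$ vanishes outside
$$\Omega_\theta=\{(s,x):|s|\le\Lambda,\ \psi_{-s}x\in B(z,r)\}.$$
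For fixed $s$, the section of $\Omega_\theta$ has volume at most $Cr^d$. We claim that for fixed $x$, the section has length at most $C/N$.

If $|g(z)|\le2Lr$, then $N\le C$ and the claim is trivial. Otherwise, $|g|\ge|g(z)|/2$ on $B(z,r)$. By (9), any two times in the section then differ by at most $8r/|g(z)|\le C/N$.

(b) **A norm bound.** Suppose that matrices $F_i^*$ vanish outside $\Omega_\theta\cup\Omega_{\tilde\theta}$ and satisfy $|F_i^*|\le\xi r^{-d}$. Cauchy–Schwarz in $s$ and (a) give
$$\sum_i\int\Big|\int a_i(s)F_i^*(s,x)\,ds\Big|^2dx\le C\xi^2r^{-d}\frac{V(N)}N\le C\xi^2r^{-d}\frac{V(J)}J\le\frac{C\xi^2mr^{2\beta}}\lambda.\tag{12}$$
The second inequality is Lemma A.1, and the third is (8).

(c) **Claims (i) and (ii).** Since $|F_i|\le Cr^{-d}$, claim (i) follows from (11) and (12). By (9) and (11), the interpolation error of $\psi_{t_i}-\phi_{t_i}$ is at most $Ct_im^{-\beta/d}$. The squares of these bounds sum to at most $C/m$, by the assumption on $\sum_it_i^2$. By (12), interpolation changes the sum in Lemma D.2 by at most $Cr^\beta$. This proves (ii).

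(d) **Claim (iii).** Let $(s,x)\in\Omega_\theta\cup\Omega_{\tilde\theta}$. All trajectories and segments that enter $F_i(s,x)$ and $\tilde F_i(s,x)$ stay within distance $2r+2L(\Lambda+T)<R$ of $z_0$. By Grönwall's inequality, corresponding points differ by at most $C\eta$.

The interpolation inequality for Hölder norms gives
$$|Df-D\tilde f|+|Dg-D\tilde g|\le C\eta^{1-1/\beta}\quad\text{on }B(z_0,R).$$
So the coefficients of corresponding variational equations differ by at most
$$C\big(\eta^{1-1/\beta}+\eta^{\min(1,\beta-1)}\big)\le C\eta^{1-1/\beta}.$$
The same bound follows for the Jacobian matrices and their determinants. Finally, $\mathcal K_r$ has Lipschitz constant $Cr^{-d-1}$. Hence (12) applies to $F_i^*=F_i-\tilde F_i$, with $\xi$ a constant multiple of the bracket in (iii). Combine this with (11). ∎

### D.3 The Estimator

Let $\mathcal G\subset\mathcal F$ be a finite $m^{-\beta/d}$-net for the sup-norm on $[-1,2]^d$, and order its elements. Let $M_0\ge2L$ be a large constant. We compare every pair $f<g$ in $\mathcal G$ with $|h(x_0)|\ge M_0r^\beta$.

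The comparison takes place at a point where $|h|$ is almost locally maximal. Put
$$w(x)=(1+|x-x_0|/r)^\gamma\,r^{-\kappa|x-x_0|},$$
and let $z$ maximize $|h|/w$ over $\mathbb R^d$. A maximizer exists because $h$ is bounded and $w\to\infty$ at infinity. Comparing $z$ with $x_0$ gives
$$1\le w(z)\le\frac{|h(z)|}{|h(x_0)|}\le r^{-\beta}.\tag{13}$$
In particular, $|z-x_0|\le\beta/\kappa=\delta/2$. Moreover, $w(x)/w(z)\le(1+|x-z|/r)^\gamma r^{-\kappa|x-z|}$ for all $x$. Therefore
$$\sup_{B(z,2r)}|h|\le3^\gamma e^\kappa|h(z)|,\qquad\sup_{B(z,2R)}|h|\le r^{-2\gamma}|h(z)|.\tag{14}$$

Set $\theta=(f,g,z)$. For large $M_0$, Lemma D.3(ii), (14) and the choice of $A$ imply
$$|\mathcal L_\theta(\mathbf u(g)-\mathbf u(f))|\ge\tfrac12|h(z)|.\tag{15}$$

We say that $f$ *beats* $g$ if $|\mathcal L_\theta(Y-\mathbf u(f))|\le|\mathcal L_\theta(Y-\mathbf u(g))|$. Otherwise $g$ beats $f$. The *score* of $f\in\mathcal G$ is the largest value of $|g(x_0)-f(x_0)|$ among all $g$ that beat $f$, or zero if there is none. The estimator $\hat f$ is the first element of $\mathcal G$ with minimal score.

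### D.4 Proof of Proposition D.1

Let $f^\star$ be the true function, let $\bar f\in\mathcal G$ be a nearest net element, and let $M\ge M_0$. Call $g\in\mathcal G$ a *rival* if $|g(x_0)-\bar f(x_0)|\ge Mr^\beta$. Each rival determines a triple $\theta$ through its comparison with $\bar f$. These triples are not random.

(a) **Reduction to the noise.** Up to time $T$, all trajectories from the grid stay in $[-1,2]^d$. By Grönwall's inequality,
$$|\mathbf u(f^\star)-\mathbf u(\bar f)|^2\le Cm^{1-2\beta/d}\sum_it_i^2\le C.$$
Lemma D.3(i) then gives $|\mathcal L_\theta(Y-\mathbf u(\bar f))|\le|\mathcal L_\theta\varepsilon|+Cr^\beta$. Consider the event
$$|\mathcal L_\theta\varepsilon|\le|h(z)|/8\quad\text{for all rivals.}\tag{16}$$
On this event, $|\mathcal L_\theta(Y-\mathbf u(\bar f))|<|h(z)|/4$ if $M_0$ is large. By (15), $\bar f$ beats all rivals. So $\bar f$ has score below $Mr^\beta$, while each rival has score at least $Mr^\beta$. Thus $\hat f$ is not a rival. Since $m^{-1/d}\le1/J\le r$,
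$$|\hat f(x_0)-f^\star(x_0)|\le(M+1)r^\beta.$$
It remains to bound the probability that (16) fails.

(b) **Grouping the rivals.** We group the rivals by four properties:

- the level $\mu\in\{M,2M,4M,\dots\}$ with $\mu r^\beta\le|h(z)|<2\mu r^\beta$;
- a ball $B(z_0,r)$ from a fixed cover that contains $z$;
- the position of $\bar f$ in the ordered pair;
- the integer $N(\theta)$.

At level $\mu$, (13) gives $|z-x_0|\le(2\mu)^{1/\gamma}r$, so $C\mu^{d/\gamma}$ balls suffice. Both functions of the pair take values at $z$ within $C\mu r$ of $\bar f(z_0)$. So for each ball, $N(\theta)$ has at most $C\mu$ possible values. In total there are at most $C\mu^{d/\gamma+1}$ groups at level $\mu$.

By (14), every rival $g$ in such a group satisfies
$$\sup_{B(z_0,R)}|g-\bar f|\le\eta_0:=2\mu r^{\beta-2\gamma}.$$

(c) **Chaining within a group.** Put $X_\theta=\sqrt\lambda\,r^{-\beta}\mathcal L_\theta\varepsilon$. Its coordinates have sub-Gaussian increments for the pseudometric $\sqrt\lambda\,r^{-\beta}\|\mathcal L_\theta-\mathcal L_{\tilde\theta}\|$. By Lemma D.3(i), the diameter of the group and the sub-Gaussian norm of each coordinate are at most $C$.

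For $0<u\le1$, partition the group into pieces on which
$$|z-\tilde z|\le ur,\qquad\eta\le2ur,\qquad\eta\le u^{\beta/(\beta-1)}.$$
By Lemma D.3(iii), each piece has diameter at most $Cu$. The second requirement needs no subdivision when $ur\ge\eta_0$. Intersecting one partition for each requirement and using Lemma B.2, we obtain
$$\log\mathcal N(Cu)\le C\log(2/u)+C(ur)^{-2\alpha}\mathbf 1_{\{ur<\eta_0\}}+Cu^{-d/(\beta-1)}.$$
The square root of the last term is integrable because $\beta-1>d/2$. The entropy integral is therefore at most
$$C\big(1+\eta_0^{1-\alpha}/r\big)\le C\mu^{1-\alpha},$$
where we used $(\beta-2\gamma)(1-\alpha)-1=2\gamma\alpha>0$.

Apply Lemma B.3 to each coordinate, together with the sub-Gaussian tail bound for one fixed $X_\theta$. With probability at least $1-Ce^{-y^2}$,
$$\max_\theta|X_\theta|\le C(\mu^{1-\alpha}+y).$$
Choose $y=c\sqrt\lambda\,\mu$ with small $c$. For large $M_0$, the right side is at most $\sqrt\lambda\,\mu/8$. This gives (16) for the group.

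(d) **Union bound.** The event (16) fails with probability at most
$$\sum_{\mu\in\{M,2M,\dots\}}C\mu^{d/\gamma+1}e^{-c\lambda\mu^2}\le e^{-c'\lambda M^2}$$
for some constant $c'>0$, provided $M_0$ is large. Since $r=4AL/J$, rescaling $M$ proves the proposition. ∎

## E Explicit Rates

**Proof of Corollary 3.10.** Claim (i) follows from (4). For (ii) and (iii), we use a simple inversion rule. Suppose that $N^{2\beta+d-1}V(N)$ is comparable to a finite sum of continuous functions $\Gamma_j(N)$, each with $\Gamma_j(x)/x$ increasing. Then $N_{\rm pt}\asymp\max(1,\min_j\Gamma_j^{-1}(m))$.

(a) **Equidistant times.** Let $0<s=\omega\Delta\le1$. If $ks\ge2\pi$, then
$$\omega^2S(\omega)=\sum_{i=1}^k\big(2-2\cos(is)\big)\ge2k-\frac2{\sin(s/2)}\ge k.$$
If $ks<2\pi$, the terms with $i\le\max(1,k/2)$ contribute at least $ck^3s^2$. Hence $S(\omega)\ge ck\min(T^2,\omega^{-2})$ on $[0,1/\Delta]$. With (4), this gives
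$$V(N)\asymp\frac Nk(T^{-2}+N^2)\qquad\text{for }N\le1/\Delta.$$
The lower estimate holds for all $N$, and $V(N)=\infty$ for $N\ge2\pi/\Delta$. So $N_{\rm pt}$ is comparable to the smallest of $1/\Delta$, $(nT^2)^{1/(2\beta+d)}$ and $n^{1/(2\beta+d+2)}$. This is (ii).

(b) **An arithmetic form of $V$.** From here on, constants may depend on $k$. Write $\omega=2\pi(q+s)/T$ with an integer $q\ge0$ and $|s|\le1/2$. The quantity $\max_i\|(q+s)t_i/T\|_{\mathbb Z}$ lies between $\max(|s|,\rho_q-|s|)$ and $\rho_q+|s|$. Thus
$$\omega^2S(\omega)\asymp s^2+\rho_q^2.\tag{17}$$

For $q=0$ this says $S\asymp T^2$. For $q\ge1$, unit intervals in $\omega$ correspond to intervals of length $T/(2\pi)$ in $s$. Over these intervals, the maxima of $(s^2+\rho_q^2)^{-1}$ on $|s|\le1/2$ sum to a quantity of order $\rho_q^{-2}+(T\rho_q)^{-1}$. Each unit interval meets at most two values of $q$. With
$$\Sigma(Q)=\sum_{1\le q\le Q}q^2\Big(\frac1{\rho_q^2}+\frac1{T\rho_q}\Big)$$
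and (4), we obtain
$$c\Big(N+\Sigma\Big(\frac{NT}{4\pi}\Big)\Big)\le T^2V(N)\le C\Big(N+\Sigma\Big(\frac{NT}\pi\Big)\Big).\tag{18}$$

(c) **Counting.** Suppose that $\rho_q\ge cq^{-s}$ for all $q\ge1$, with some $s>0$. Distinct elements of $\{q\ge0:\rho_q\le\epsilon\}$ then differ by at least $(c/(2\epsilon))^{1/s}$, and this set contains $0$. Hence
$$\#\{1\le q\le Q:\rho_q\le\epsilon\}\le CQ\epsilon^{1/s}.\tag{19}$$

(d) **Two times with a badly approximable ratio.** Here (19) holds with $s=1$. For dyadic $\epsilon\in[2/Q,1]$, the pigeonhole principle gives at least $Q\epsilon-1\ge Q\epsilon/2$ integers $1\le q\le Q$ with $\rho_q\le\epsilon$. By (19), at least half of them exceed a small constant times $Q$. Summing over dyadic $\epsilon$ yields
$$\Sigma(Q)\asymp Q^4+T^{-1}Q^3\log(2Q)\qquad(Q\ge1).$$
For bounded $Q$, the lower estimate comes from the term $q=1$. By (18),
$$V(N)\asymp NT^{-2}+N^3\log(2+NT)+N^4T^2.$$
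This also holds for $NT\le4\pi$, where both sides have order $NT^{-2}$. The solution of $N^{2\beta+d+2}\log(2+NT)=m$ satisfies $\log(2+NT)\asymp\log(2+mT^{2\beta+d+2})$. The inversion rule now gives (iii).

(e) **Fixed times.** Constants may now depend on the times. If $\tau<\infty$ and $s>\max(\tau,1/2)$, then (19) applies. Summing over dyadic $\epsilon\ge cQ^{-s}$ gives $\sum_{q\le Q}\rho_q^{-2}\le CQ^{2s}$, and hence $V(N)\le CN^{2+2s}$.

Conversely, (4) gives $V(N)\ge cN^3$, and (18) gives $V(\lceil4\pi q/T\rceil)\ge cq^2\rho_q^{-2}$. Therefore
$$\limsup_{N\to\infty}\frac{\log V(N)}{\log N}=2+\max(1,2\tau),$$
including the case $\tau=\infty$. Consecutive grid sizes have bounded ratio, so (iv) follows from the definition of $N_{\rm pt}$. ∎

**Proof of Remark 3.11(ii).** Let $1\le\beta<d/2$, so that $d\ge3$. Take $k=2$ and any fixed $T\le1$. By prescribing its continued fraction, we can give $t_1/T$ any finite exponent $\tau\ge1$.

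Let $0<s<\tau$. By (17), infinitely many $N=2\pi q/T$ satisfy $S(N)\le CN^{-2-2s}$. For large such $N$, Theorem 3.5 applies with $K=\lfloor cN^{(\beta+1+s)/\beta}\rfloor$. Along these grids,
$$\mathcal R_{\rm pt}(x_0)\ge c\,m^{-\frac{2\beta^2}{d(\beta+1+s)}}.$$
On the other hand, Corollary 3.10(iv) gives
$$N_{\rm pt}^{-2\beta}\le m^{-\frac{2\beta}{2\beta+d+1+2\tau}+o(1)}.$$
For $s=\tau-1\to\infty$, the ratio of the first exponent to the second tends to $2\beta/d<1$. So for large $\tau$, the product $\mathcal R_{\rm pt}(x_0)N_{\rm pt}^{2\beta}$ is unbounded. This happens even along grids with $\sum_it_i^2\le m^{2\beta/d}$, where Theorem 3.3 applies.

For fixed times, the condition $\sum_it_i^2\le m^{2\beta/d-1}$ holds for all large $m$ when $\beta>d/2$, and fails for all large $m$ when $\beta<d/2$. The precise content of Remark 3.11(ii) is therefore that the conclusion of Theorem 3.7 for fixed times and large $m$ does not extend to $\beta<d/2$. ∎
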